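# Local Robustness of Bayesian Inference under Arbitrary Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Priors with a smooth bounded density ratio are known to give close posteriors whenever one of these posteriors concentrates on a small ball. Here it is shown that concentration needs neither a correct model nor a unique best fitting parameter. For independent observations with any distributions, any prior, and any model whose log likelihood ratios have integrable envelopes, the posterior is sub-Gaussian about a random centre, with variance controlled by a complexity of the model. In smooth $k$-dimensional models posteriors therefore merge in variation distance at the rate $(k/n)^{1/4}$, which cannot be improved. Under random sampling, a model forgets every smooth change of every prior if and only if it is totally bounded in a natural metric. For bounded log likelihood ratios with entropy of order $\varepsilon^{-\gamma}$, the exact worst case rate is $n^{-1/4}$ when $\gamma<2$ and $n^{-1/(2+\gamma)}$ when $\gamma>2$. Without total boundedness even predictions can fail to merge. For compact models, merging extends to a wide class of stationary data with no mixing assumption.

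## 1 Introduction

Following Smith [22], call the prior $F_0$ used in an analysis the *functioning prior*, and the prior $G_0$ that it stands in for the *genuine prior*. Let $F_n$ and $G_n$ be their posteriors after $n$ observations under a common likelihood, and let $d_V(F_n,G_n)=\int|dF_n-dG_n|$. When this distance is small, the two analyses nearly agree on every expected utility with values in $[0,1]$. We ask when, and how quickly, it becomes small if the likelihood is wrong.

Smith [22] and Smith and Rigat [23] argued that robustness to the prior can be separated from the adequacy of the model. They bounded $d_V(F_n,G_n)$, for any observed likelihood, by a local density ratio separation of the priors plus a multiple of the mass that $F_n$ leaves outside a small ball. This leaves open whether that mass is small. They also raised the cases of posteriors that do not settle at one point, of high dimensional parameters and of nonparametric models.

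Existing asymptotic theory does not answer these questions. The merging theorem of Blackwell and Dubins [6] concerns data whose law is dominated by the Bayesian's own. Misspecified Bernstein–von Mises theorems [15], [20] need a unique nondegenerate best fitting parameter. More general results show concentration near a *set* of best fitting parameters [5], [14], [19], or a distinguished part of it [13], and Mildner [19] describes the case of several minimisers as a central remaining difficulty. Concentration near a set does not give robustness, since the prior could decide how mass is shared within it.

We show that sampling noise decides this instead. Section 2 introduces the separations used. Section 3 proves a finite sample concentration inequality for every prior, and deduces that with high probability the posterior variation distance is at most six times a local separation of the priors, simultaneously for all genuine priors. Section 4 gives a necessary and sufficient condition for robustness in nonparametric models, and exact rates. Section 5 treats dependent data. The longer proofs are in the Appendix.

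That noise breaks ties is known in other settings. Posterior probabilities of finitely many equally wrong models are asymptotically zero or one [26], [12], and quenched disorder can destroy phase coexistence [1]. The closest result is that of Caponnetto and Rakhlin [9], who showed that the set of almost minimisers of an empirical risk over a Donsker class has vanishing diameter. Kur, Putterman and Rakhlin [18] treat convex least squares. These results concern optimisers. They do not bound the spread of a posterior, and our criterion covers models in which even the uniform law of large numbers fails. The single observation step of our proof is a form of a known relation between posterior variability and generalisation error [25], [2]. The main new step is to resample many observations and control all scales at once by a maximal ergodic inequality.

## 2 Separations of parameters and of priors

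Until Section 5 the observations $X_1,\dots,X_n$ are independent, and $\mathbb P$ and $\mathbb E$ refer to their actual law. The model assigns $X_i$ a density $p_i(x|\theta)$, with $\theta$ in a measurable space $\Theta$. Fix $\theta_*\in\Theta$ and put $\ell_i(\theta,x)=\log\{p_i(x|\theta)/p_i(x|\theta_*)\}$. We assume that $\ell_i$ is jointly measurable and that

$$|\ell_i(\theta,x)|\le b_i(x)<\infty,\qquad \mathbb E\,b_i(X_i)<\infty. \tag{1}$$

This is the only standing assumption that links the model to the data. Write

$$L(\theta)=\sum_{i=1}^n\ell_i(\theta,X_i),\qquad \bar L=L-\mathbb EL,\qquad F_n(d\theta)\propto e^{L(\theta)}F_0(d\theta).$$

Brackets $\langle\cdot\rangle$ denote the average when $\theta$ and $\phi$ are drawn independently from $F_n$. We put $\Delta v=v(\theta)-v(\phi)$ and $\tau(y)=\min(1,y^2)$.

**Definition 1** *Let $X'$ be an independent copy of the data, and let $\lambda_i(x)=\ell_i(\theta,x)-\ell_i(\phi,x)$. The* sampling separation *$\delta$ is given by*

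$$\delta(\theta,\phi)^2=\frac1n\sum_{i=1}^n\mathbb E\,\tau\big(\lambda_i(X_i)-\lambda_i(X_i')\big).$$

This is a measurable pseudometric bounded by one. It is a truncated standard deviation of the log likelihood ratio. For a random sample whose law dominates the model, it vanishes exactly when $\theta$ and $\phi$ label the same distribution.

Throughout, $G_0(d\theta)\propto e^{h(\theta)}F_0(d\theta)$ for a bounded measurable function $h$. Then $G_n(d\theta)\propto e^{h(\theta)}F_n(d\theta)$, which is the isoseparation property of [22].

**Definition 2** *The* local separation *of the priors at radius $\rho>0$ is*

$$d_\rho(F_0,G_0)=\sup_{\theta,\phi}\frac{|h(\theta)-h(\phi)|}{1+\delta(\theta,\phi)/\rho}.$$

It tends to zero as $\rho\to0$ exactly when $h$ is uniformly continuous for $\delta$. If $|\Delta h|\le M\delta^\alpha$ with $0<\alpha\le1$, then $d_\rho\le M\rho^\alpha$.

**Lemma 3** *$d_V(F_n,G_n)\le2\log\langle e^{|\Delta h|}\rangle$.*

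**Proof.** Since $1-y\le-\log y$,

$$d_V(F_n,G_n)=2\big\langle(1-e^h/\langle e^h\rangle)_+\big\rangle\le2\big\langle(\log\langle e^h\rangle-h)_+\big\rangle.$$

At $\phi$ the last integrand is at most $\log\int e^{|h(\theta)-h(\phi)|}F_n(d\theta)$. Now apply Jensen's inequality. ■

Some randomness in the data is essential.

**Example 4** *Take the Cauchy location model on $\Theta=[-3/2,3/2]$, with $F_0$ uniform and $h(\theta)=\theta$. If half the observations equal $\sqrt2$ and half equal $-\sqrt2$, the likelihood is proportional to $\{(\theta^2-1)^2+8\}^{-n/2}$. So $F_n$ tends to equal masses at $\pm1$, and $d_V(F_n,G_n)\to\tanh1$.*

Thus concentration around finitely many points does not ensure robustness, contrary to the conclusion drawn from Theorem 18 of [22]. If the signs in this example are chosen by coin tossing, the tie recurs infinitely often. Our limit theorems must therefore hold in probability and not almost surely.

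## 3 Concentration and variation bounds

### 3.1 A bound for every prior

**Notation 5** *With $\mu$ ranging over all probability measures on $\Theta$, let*

$$w_n=\frac1n\Big(1+\sup_\mu\ \mathbb E\log\int e^{2\bar L(\theta)}\mu(d\theta)\Big).$$

Only the centred log likelihood appears here. Thus $w_n$ does not involve the expected fit of any parameter value, or the number of values that fit best. It is a soft version of Rademacher complexity, and

$$w_n\le\frac1n+\frac2n\,\mathbb E\sup_\theta\bar L(\theta) \tag{2}$$

whenever the supremum is measurable. In large models $w_n$ can be much smaller than this bound.

**Theorem 6** *For every prior $F_0$ and every $n$ there is a function $\rho_n$ of the data such that*

$$\log\langle e^{t\delta}\rangle\le1+t^2\rho_n^2\quad\text{for all }t\ge0,\qquad\qquad \mathbb P(\rho_n>\rho)\le\frac{512\,w_n}{\rho^2}\quad\text{for all }\rho>0.$$

*Moreover $\mathbb E\langle\delta^2\rangle\le44\,w_n$.*

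**Proof.** See the Appendix. ■

In particular, two posterior draws are more than $\varepsilon$ apart with posterior probability at most $\exp(1-\varepsilon^2/4\rho_n^2)$. The point about which they concentrate need not converge.

The idea of the proof is that resampling $m$ observations leaves the expected log marginal likelihood unchanged. Discarding their fit loses about $mw_n$. If the posterior is spread over a distance $\delta$, the fresh noise gains about $\delta\sqrt m$ by convexity. Taking $m\approx1/w_n$ forces $\delta\lesssim\sqrt{w_n}$.

**Theorem 7** *Fix $F_0$ and $\rho>0$. With probability at least $1-512w_n/\rho^2$, every genuine prior satisfies*

$$d_V(F_n,G_n)\le6\,d_\rho(F_0,G_0). \tag{3}$$

*On the same event, if $d_\rho(F_0,G_0)\le1/2$ and $\psi$ is a measurable function with $|\Delta\psi|\le\delta$, then*

$$\Big|\int\psi\,dG_n-\int\psi\,dF_n\Big|\le44\,\rho\,d_\rho(F_0,G_0). \tag{4}$$

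**Proof.** Work on $\{\rho_n\le\rho\}$, where $\langle e^{\delta/\rho}\rangle\le e^2$, and put $a=d_\rho(F_0,G_0)$. If $a>1$ then (3) is trivial. Otherwise Lemma 3 and Jensen's inequality give $d_V\le2a+2a\log\langle e^{\delta/\rho}\rangle\le6a$.

For (4), centre $h$ and $\psi$ under $F_n$, and let $z(\theta)=1+\rho^{-1}\int\delta(\theta,\phi)F_n(d\phi)$. Then $|h|\le az$, $|\psi|\le\rho z$, $\langle e^h\rangle\ge1$ and $\langle e^z\rangle\le e^3$. The left side of (4) is

$$\frac{|\langle\psi(e^h-1)\rangle|}{\langle e^h\rangle}\le\rho a\langle z^2e^{z/2}\rangle\le16e^{-2}\rho a\langle e^z\rangle\le44\rho a.\qquad■$$

The event does not depend on $G_0$, so the genuine prior may be chosen after seeing the data.

### 3.2 Parametric families

For $\Theta\subset\mathbb R^k$, the local density ratio separation $d^L_\rho$ of [22] is the largest oscillation of $h$ on a Euclidean ball of radius $\rho$.

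**Corollary 8** *Let $\Theta\subset\mathbb R^k$ have diameter $D$, let each $\ell_i$ be continuous in $\theta$, and let $\delta(\theta,\phi)\ge\sigma\|\theta-\phi\|$ with $\sigma>0$. Suppose that one of the following holds for all $\theta,\phi$:*

*(i) $|\lambda_i(x)|\le K_i(x)\|\theta-\phi\|$, where $\mathbb EK_i(X_i)^2\le K^2$;*

*(ii) $\lambda_i(X_i)-\mathbb E\lambda_i(X_i)$ is sub-Gaussian with variance factor $K^2\|\theta-\phi\|^2$.*

*For $0<\eta<1$ and a suitable absolute constant $C$, put*

$$\rho^2=\frac{C}{\eta\sigma^2}\Big(KD\sqrt{\frac kn}+\frac1n\Big).$$

*Then for every $F_0$, with probability at least $1-\eta$, all genuine priors satisfy*

$$d_V(F_n,G_n)\le6\sup_{\theta,\phi}\frac{|h(\theta)-h(\phi)|}{1+\|\theta-\phi\|/\rho}.$$

*If $\Theta$ is convex, the right side is at most $6\,d^L_\rho(F_0,G_0)$.*

**Proof.** By Dudley's entropy bound [8, Chapter 13], a continuous centred process on $\Theta$ whose increments have sub-Gaussian variance factor $v\|\theta-\phi\|^2$ has expected supremum at most $C'D\sqrt{kv}$. Under (ii), apply this to $\bar L$ with $v=nK^2$. Under (i), symmetrise and apply it conditionally with $v=\sum K_i(X_i)^2$. In both cases (2) gives $w_n\le1/n+C''KD\sqrt{k/n}$. Now use Theorem 7 at radius $\sigma\rho$. For the last claim, cut the segment from $\theta$ to $\phi$ into at most $1+\|\theta-\phi\|/\rho$ pieces of length at most $\rho$. ■

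So for Lipschitz $h$ and fixed $K,D,\sigma$, the posteriors merge at the rate $(k/n)^{1/4}$. By (4) their means merge at the rate $(k/n)^{1/2}$.

**Example 9** *Let $\Theta$ be compact and convex. Let $p(x|\theta)$ be positive, identifiable and continuously differentiable in $\theta$, with no nonzero linear combination of the scores at any $\theta$ almost everywhere constant. Corollary 8 then applies to a random sample from any positive density under which $\sup_\theta\|\nabla\ell(\theta,X)\|$ is square integrable.*

*Only $\sigma>0$ needs checking. Otherwise there are convergent sequences $\theta_j\ne\phi_j$ with $\delta(\theta_j,\phi_j)/\|\theta_j-\phi_j\|\to0$. If their limits differ, Fatou's lemma makes a likelihood ratio constant. If they agree, it makes the score in a limiting direction constant. Both are excluded.*

**Example 10** *Suppose also that the scores are bounded, as in Example 4. Take any sequence $x_1,x_2,\dots$ whatever. Replace each term, independently with probability $\varepsilon$, by a draw from a fixed positive density $Q$. By (6) below, $\delta^2\ge\varepsilon\delta_Q^2/4$, where $\delta_Q$ is the separation under sampling from $Q$. So for each $\varepsilon>0$ the rate $n^{-1/4}$ holds uniformly over all sequences and all functioning priors.*

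The familiar rate $n^{-1/2}$ is not available.

**Example 11** *Let the model be $N(\theta,I_k)$ with $\theta$ on the unit sphere, and let the data be $N(0,I_k)$. Corollary 8 applies with $K=1$, $D=2$ and an absolute constant $\sigma$. Take $k=2$, $F_0$ uniform and $h(\theta)=\theta_1$, and write $\sum X_i=\sqrt nZ$. Then $F_n$ is von Mises with direction $Z/\|Z\|$ and concentration $\sqrt n\|Z\|$. Linearising $h$ at the mode gives*

$$n^{1/4}d_V(F_n,G_n)\to\sqrt{2/\pi}\;|Z_2|\,\|Z\|^{-3/2}\quad\text{in distribution},\qquad Z\sim N(0,I_2).$$

The dependence on dimension is also sharp.

**Theorem 12** *In the model of Example 11, for all $n\ge k\ge2$ there are priors with $|\Delta h|\le\|\theta-\phi\|$ such that $d_V(F_n,G_n)\ge(k/n)^{1/4}/216$ with probability at least $1/12$.*

**Proof.** See the Appendix. ■

## 4 Robustness in nonparametric families

In this section the data are a random sample, and $\ell_i=\ell$ and $b_i=b$. Then $\delta$ does not depend on $n$.

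### 4.1 A necessary and sufficient condition

**Theorem 13** *Under (1) the following are equivalent.*

*(a) $d_V(F_n,G_n)\to0$ in probability, for every $F_0$ and every bounded measurable $h$ that is uniformly continuous for $\delta$.*

*(b) $(\Theta,\delta)$ is totally bounded.*

*(c) $w_n\to0$.*

*When these hold, the convergence in (a) is uniform in $F_0$.*

**Proof.** See the Appendix. ■

Condition (b) does not require a uniform law of large numbers. For instance, let the data be uniform on $[0,1]$. Take the densities proportional to $\exp(1_A)$, where $A$ is a union of $m$ dyadic intervals of length $2^{-m}$ and $m\ge1$. This family is totally bounded, but $n^{-1}\sup_\theta\bar L$ does not tend to zero.

### 4.2 Exact rates

Let $N(\varepsilon)$ be the least number of closed $\delta$-balls of radius $\varepsilon$ that cover $\Theta$. Measure the worst case influence of the prior at sample size $n$ by

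$$V_n=\sup\Big\{\big(\mathbb E\,d_V(F_n,G_n)^2\big)^{1/2}:\ F_0\text{ arbitrary},\ |\Delta h|\le\delta\Big\}.$$

**Theorem 14** *Let $\ell$ be bounded and let $\delta$ not vanish identically.*

*(a) If $\log N(\varepsilon)=O(\varepsilon^{-\gamma})$ with $0<\gamma<2$, then $V_n\asymp n^{-1/4}$.*

*(b) If $\log N(\varepsilon)\asymp\varepsilon^{-\gamma}$ as $\varepsilon\to0$, with $\gamma>2$, then $V_n\asymp n^{-1/(2+\gamma)}$.*

*In both cases $V_n^2\asymp w_n$.*

**Proof.** See the Appendix. ■

**Example 15** *Take the densities $e^v/\int e^v$ on $[0,1]^d$, with $v$ in a Hölder ball of smoothness $\beta$. Let the true density be any density bounded away from zero and infinity. Then $\delta$ is comparable to the $L^2$ distance between the functions $v$ modulo constants, so $\gamma=d/\beta$ [16]. Hence*

$$V_n\asymp n^{-\beta/(2\beta+d)}\quad(\beta<d/2),\qquad\qquad V_n\asymp n^{-1/4}\quad(\beta>d/2).$$

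*In rough models the prior is forgotten at the minimax estimation rate, however wrong the model is. Smoothness beyond $d/2$ brings no further worst case gain.*

### 4.3 Predictions need not merge

Without total boundedness one might hope that robustness survives for smooth low dimensional summaries. It need not, even under very slight misspecification.

**Theorem 16** *For every $\varepsilon>0$ there are a countable family of densities on $[0,1)$, all uniformly within $\varepsilon$ of $1$, and two priors on it, with the following properties. The function $h$ takes values in $[0,1]$ and is an affine function of $\int_0^{1/2}p(x|\theta)dx$. When the data are uniform, the difference between the two predictive probabilities of $\{X_{n+1}<1/2\}$ does not tend to zero in probability.*

**Proof.** See the Appendix. ■

Rapidly oscillating alternatives are a known source of inconsistency [4], [11]. We combine them with an invariance property of Poisson–Dirichlet weights [21], [7], which prevents noise from breaking a tie.

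## 5 Robustness without independence

Let $(X_i)_{i\in\mathbb Z}$ be stationary and ergodic with values in a Polish space, and let $\Theta$ be a compact metric space. We allow a model with finite memory $r\ge0$:

$$L(\theta)=\sum_{j=1}^n\ell(\theta,X_{j-r},\dots,X_j).$$

Here $\ell$ is measurable, is continuous in $\theta$, and satisfies $\mathbb E\sup_\theta|\ell|<\infty$. Weak dependence is not sufficient for robustness.

**Example 17** *Let $X_i=Y_i-Y_{i-1}$ with $Y_i$ independent $N(0,1)$, and fit the model $N(\theta,1)$ with $\theta=\pm1$. The data are $1$-dependent. But $L(1)-L(-1)=2(Y_n-Y_0)$, so the law of the posterior is the same for all $n\ge1$.*

In this example each observation can be recovered from all the others. The next condition excludes such behaviour, which resembles rigidity of point processes [10].

**Definition 18** *Let $\Lambda_i(\theta)=\sum_{j=i}^{i+r}\ell(\theta,X_{j-r},\dots,X_j)$ collect the terms that involve $X_i$. Call the data* non-rigid *for the model if, whenever $\theta\ne\phi$, the variable $\Lambda_0(\theta)-\Lambda_0(\phi)$ is not almost surely a function of $(X_j)_{j\ne0}$.*

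**Theorem 19** *If the data are non-rigid for the model and $h$ is continuous, then $\sup_{F_0}\mathbb E\,d_V(F_n,G_n)\to0$.*

**Proof.** See the Appendix. ■

**Example 20** *Let any real stationary ergodic signal be observed with independent Gaussian errors of any fixed positive variance. Fit an identifiable family of positive densities, with $r=0$, satisfying the conditions above. If a log likelihood ratio at $X_0$ were a function of the other observations, it would not depend on the error in $X_0$. It would then be almost everywhere constant, contradicting identifiability. So Theorem 19 applies.*

## 6 Discussion

The separation of prior robustness from model adequacy proposed in [22] holds, under (1) and random sampling, precisely for totally bounded models. Agreement between posteriors is then no evidence that they are reliable. In Example 11 the two Bayesians agree and are nearly certain, yet the value they agree on is uniformly distributed over repeated samples.

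Condition (1) excludes vanishing likelihoods and usually requires a bounded parameter set. For larger spaces the results apply to the priors conditioned on a set $A$ where (1) holds, and

$$d_V(F_n,G_n)\le d_V\big(F_n(\cdot|A),G_n(\cdot|A)\big)+2F_n(A^c)+2G_n(A^c).$$

Escape of mass to infinity must still be controlled separately. We have not determined the exact rate at $\gamma=2$, or any rate in Theorem 19.

## 7 Appendix

Three lemmas are needed. The first uses the inequality

$$\tau(a-b)\le2\tau(a-c)+2\tau(b-c). \tag{5}$$

This also shows that, for any constants $c_i$,

$$\frac1n\sum_i\mathbb E\,\tau(\lambda_i(X_i)-c_i)\ge\frac{\delta(\theta,\phi)^2}4. \tag{6}$$

**Lemma 21** *For bounded measurable $v$, $\ \log\langle e^v\rangle\ge\langle v\rangle+\frac1{11}\langle\tau(\Delta v)\rangle$.*

**Proof.** Put $y=v-\log\langle e^v\rangle$. Then $\log\langle e^v\rangle-\langle v\rangle=\langle e^y-1-y\rangle\ge e^{-1}\langle\tau(y)\rangle$. By (5), $\langle\tau(\Delta v)\rangle\le4\langle\tau(y)\rangle$, and $4e<11$. ■

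**Lemma 22** *Let $I$ be a random subset of $\{1,\dots,n\}$, independent of $X'$. Suppose that $\mathbb P(i\in I)=q\ge m/2n$ for all $i$, and $\mathbb P(i,j\in I)\le q^2$ for $i\ne j$. Then for any numbers $c_I$,*

$$\mathbb E\Big|\sum_{i\in I}\lambda_i(X_i')-c_I\Big|\ge\frac{\sqrt m\,\delta(\theta,\phi)-1}4.$$

**Proof.** Let $X''$ be a further independent copy of the data. Put $D_i=\lambda_i(X_i')-\lambda_i(X_i'')$ and $Y=\sum_{i\in I}\tau(D_i)$. The left side is at least $\frac12\mathbb E|\sum_{i\in I}D_i|$. The $D_i$ are independent and symmetric, and for fair signs $\mathbb E|\sum\pm a_i|\ge(\sum a_i^2/2)^{1/2}$ [24]. So the left side is at least $\mathbb E\sqrt Y/(2\sqrt2)$.

Put $y=\mathbb EY=nq\delta^2$. Then $\mathbb EY^2\le y+y^2$, and Hölder's inequality gives $y^3\le(\mathbb E\sqrt Y)^2\,\mathbb EY^2$. Hence $\mathbb E\sqrt Y\ge y/\sqrt{1+y}\ge\sqrt y-\frac12$. Finally $y\ge m\delta^2/2$. ■

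For a prior on a countable set $A$, let $\kappa_n=1-\sum_{a\in A}F_n\{a\}^2$ be the probability that two posterior draws differ. The largest posterior atom has mass at least $1-\kappa_n$.

**Lemma 23** *Let $F_0$ be carried by a countable set $A$ whose points are at least $t>0$ apart in a measurable pseudometric $d$. For $B\subset A$ let $h_B=(t-d(\cdot,B))_+$, which is $1$-Lipschitz. For the corresponding genuine prior, with $\pi=F_n(B)$,*

$$2\pi(1-\pi)(1-e^{-t})\le d_V(F_n,G_n)\le(e^t-1)/2.$$

*If $B$ is chosen by independent fair coin tosses, the average of $d_V(F_n,G_n)$ over $B$ is at least $(1-e^{-t})\kappa_n/2$.*

**Proof.** On $A$ we have $h_B=t1_B$, so $d_V=2\pi(1-\pi)(e^t-1)/\{1+\pi(e^t-1)\}$. This gives both bounds. Also $2\pi(1-\pi)$ is the probability that exactly one of two draws lies in $B$, and its average is $\kappa_n/2$. ■

### Proof of Theorem 6

*Normalisation.* Let $\mu\propto e^{\mathbb EL}F_0$ be a probability measure. Obtain $\tilde\ell_i(\theta,x)$ from $\ell_i(\theta,x)-\mathbb E\ell_i(\theta,X_i)$ by subtracting its $\mu$-average over $\theta$. Then $\tilde\ell_i$ has mean zero both under the law of $X_i$ and under $\mu$. For data $x=(x_1,\dots,x_n)$ put

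$$U(\theta)=\sum_i\tilde\ell_i(\theta,x_i),\qquad u(x)=\log\int e^U d\mu,\qquad s(x)=\frac1n\log\int e^{2U}d\mu.$$

Then $F_n\propto e^U\mu$. Both $u$ and $s$ are integrable by (1), and nonnegative by Jensen's inequality. Furthermore

$$\mathbb Es\le w_n-\frac1n,\qquad\langle U\rangle\le\log\langle e^U\rangle=ns-u\le ns. \tag{7}$$

*Resampling.* Let $T$ be the Markov operator that replaces one uniformly chosen coordinate $x_i$ by a fresh copy of $X_i$. It preserves the law of the data. Its power $T^m$ refreshes the set $I$ of distinct indices among $m$ uniform draws. For $1\le m\le n$, the number $q=\mathbb P(i\in I)=1-(1-1/n)^m$ lies in $[m/2n,m/n]$. Also $\mathbb P(i,j\in I)\le q^2$ for $i\neq j$, because $(1-2/n)^m\le(1-1/n)^{2m}$.

Write $\mathbb E'$ for expectation over $(I,X')$ with $x$ fixed, and let

$$\xi(\theta)=\sum_{i\in I}\{\tilde\ell_i(\theta,X_i')-\tilde\ell_i(\theta,x_i)\}.$$

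Then

$$T^mu-u=\mathbb E'\log\langle e^\xi\rangle,\qquad\mathbb E'\xi=-qU. \tag{8}$$

*One step.* Take $m=1$. Lemma 21 with (6), (7) and (8) gives

$$Tu-u\ge-s+\langle\delta^2\rangle/44. \tag{9}$$

The left side has mean zero, so $\mathbb E\langle\delta^2\rangle\le44w_n$.

*The maximal inequality.* Hopf's maximal ergodic inequality [17] states that, for a Markov operator $T$ preserving $\mathbb P$, an integrable $v$ and $y>0$,

$$\mathbb P\Big(\sup_{m\ge1}\frac1m\sum_{j<m}T^jv>y\Big)\le\frac{\mathbb Ev_+}y.$$

Take $v=Tu-u$. By (9), $\mathbb Ev_+=\mathbb Ev_-\le\mathbb Es\le w_n$. The sum telescopes, so $M=\sup_m(T^mu-u)/m$ satisfies $\mathbb P(M>y)\le w_n/y$. Put $R=\max(M,s,w_n)$. Then

$$\mathbb P(R>y)\le2w_n/y. \tag{10}$$

This follows from Markov's inequality for $s$ when $y\ge w_n$, and is trivial when $y<w_n$.

*Many steps.* Let $1\le m\le n$, and put $\Xi=\max\{\xi(\theta),\xi(\phi)\}=\frac12\{\xi(\theta)+\xi(\phi)+|\Delta\xi|\}$. By (8) and Lemma 22,

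$$\mathbb E'\Xi\ge A-B,\qquad A=\frac{\sqrt m\,\delta-1}8,\qquad B=\frac q2\{U(\theta)+U(\phi)\}.$$

We have $\langle e^\Xi\rangle\le2\langle e^\xi\rangle$, and the map $\Xi\mapsto\log\langle e^\Xi\rangle$ is convex. Therefore

$$\log\langle e^{A-B}\rangle\le\mathbb E'\log\langle e^\Xi\rangle\le\log2+T^mu-u\le\log2+mM.$$

By Jensen's inequality and (7), $\log\langle e^B\rangle=2\log\langle e^{qU/2}\rangle\le qns\le ms$. The Cauchy–Schwarz inequality $\langle e^{A/2}\rangle^2\le\langle e^{A-B}\rangle\langle e^B\rangle$ now gives

$$\log\langle e^{\sqrt m\,\delta/16}\rangle\le\tfrac12+mR, \tag{11}$$

since $\frac1{16}+\frac12\log2<\frac12$.

*Larger $m$.* In the definition of $w_n$ take the uniform measure on $\{\theta,\phi\}$, and apply Lemma 22 with $I=\{1,\dots,n\}$. This gives

$$nw_n\ge1-\log2+\mathbb E|\Delta\bar L|\ge\sqrt n\,\delta(\theta,\phi)/4.$$

So for $m>n$ we have $\sqrt m\,\delta/16\le mw_n$, and (11) holds for every integer $m\ge1$.

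Since $\delta\le1$, (11) remains true with $R'=\min(R,1/16)$ in place of $R$. Given $t>0$, take $m=\lceil256t^2\rceil$ to obtain $\log\langle e^{t\delta}\rangle\le1+256t^2R'$. Put $\rho_n^2=256R'$ and use (10). ■

### Proof of Theorem 12

Let $t=(k/n)^{1/4}/18$, and let $A$ be a maximal subset of the sphere with points at least $t$ apart. Give each point of $A$ prior mass equal to the normalised area of its Voronoi cell. The normalised area of a cap of Euclidean radius $y$ is

$$v(y)\propto\int_0^yz^{k-2}(1-z^2/4)^{(k-3)/2}dz.$$

Every prior atom is at most $v(t)$. Since $8t<1/2$, a change of variable gives $v(8t)\ge4^{k-1}v(t)$.

Put $Y=\sum X_i$ and $\hat\theta=Y/\|Y\|$. The likelihood is proportional to $\exp(-\|Y\|\,\|\theta-\hat\theta\|^2/2)$. The cells meeting the cap of radius $8t$ about $\hat\theta$ have total mass at least $v(8t)$, and their centres lie within $9t$ of $\hat\theta$.

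With probability at least $3/4$ we have $\|Y\|\le2\sqrt{nk}$. Every posterior atom is then at most

$$4^{1-k}\exp(81t^2\sqrt{nk})=4^{1-k}e^{k/4}\le1/2.$$

Hence $\mathbb E\kappa_n\ge3/8$. By Lemma 23, some $B$ gives $\mathbb Ed_V\ge\frac3{16}(1-e^{-t})\ge t/6$, while always $d_V\le t$. It follows that $\mathbb P(d_V\ge t/12)\ge1/12$. ■

### Proof of Theorem 13

*(c) implies (a)*, uniformly in $F_0$, by Theorem 7.

*(b) implies (c).* Put $\bar\ell_\theta=\ell(\theta,\cdot)-\mathbb E\ell(\theta,X)$ and $b'=2b(X)+2b(X')$. For $B\ge1$,

$$\mathbb E|\bar\ell_\theta(X)-\bar\ell_\phi(X)|\le\mathbb E|\lambda(X)-\lambda(X')|\le B\delta(\theta,\phi)+\mathbb E[b';\,b'>B].$$

So for each $\varepsilon>0$ there are a finite set $A$ and a measurable map $\pi:\Theta\to A$ such that $r_\theta=\bar\ell_\theta-\bar\ell_{\pi\theta}$ has $\mathbb E|r_\theta(X)|\le\varepsilon$. With $b^*=2b+2\mathbb Eb(X)$ we have

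$$|r_\theta|\le\min(|r_\theta|,B)+(b^*-B)_+,\qquad\mathbb Ee^{2\min(|r_\theta(X)|,B)}\le1+2\varepsilon e^{2B}.$$

By Jensen's inequality and independence,

$$w_n\le\frac1n+\frac2n\mathbb E\max_A\bar L+2\mathbb E(b^*(X)-B)_++2\varepsilon e^{2B}.$$

Let $n\to\infty$, using the law of large numbers in $L^1$. Then let $\varepsilon\to0$, and finally $B\to\infty$.

*(a) implies (b).* Suppose that (b) fails. Then there is an infinite sequence $A=\{\theta_j\}$ with points at least $\varepsilon$ apart. Put $c=\varepsilon^2/44$. After passing to a subsequence, all the means $\mathbb E\ell(\theta_j,X)$ lie in some interval $[a,a+c/2]$. For a prior on $A$ let $Z_n=\int e^LdF_0$, so that

$$\log Z_{n+1}-\log Z_n=\log\langle e^{\ell(\cdot,X_{n+1})}\rangle.$$

By Lemma 21 and (6), this increment has expectation at least $a+c\,\mathbb E\kappa_n$.

Let $\nu_m$ be the uniform prior on the first $\lceil e^{m^2}\rceil$ points of $A$. Up to time $m$ its posterior atoms are at most $\exp\{2\sum_{i\le m}b(X_i)-m^2\}$, which tends to zero in probability. So under $\nu_m$ we have $\mathbb E\log Z_m\ge m(a+c-o(1))$. The single prior $F_0=\sum_m\nu_m/\{m(m+1)\}$ therefore satisfies

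$$\liminf_n n^{-1}\mathbb E\log Z_n\ge a+c. \tag{12}$$

Suppose that $\mathbb E\kappa_n\to0$ for this prior, and let $\hat\theta_n$ be the first largest posterior atom. The increment above is at most

$$\ell(\hat\theta_n,X_{n+1})+\log(1+\kappa_ne^{2b(X_{n+1})}).$$

The logarithm tends to zero in probability and is bounded by $\log2+2b(X_{n+1})$, so its mean tends to zero. The expected increment is then at most $a+c/2+o(1)$, contradicting (12).

Thus $\mathbb E\kappa_n\not\to0$. If $\mathbb Ed_V\to0$ for every $h_B$ in Lemma 23, averaging over $B$ and using dominated convergence would give $\mathbb E\kappa_n\to0$. So (a) fails for some bounded Lipschitz $h_B$. ■

### Proof of Theorem 14

Constants may depend on the model and the law of the data, but not on $n$.

*Upper bounds.* If $|\Delta h|\le\delta$, Lemma 3 gives $d_V\le2\langle e^\delta-1\rangle\le4\langle\delta\rangle$. So $V_n^2\le704w_n$ by Theorem 6.

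To bound $w_n$ we chain down to a fixed radius and integrate out the remainder (compare [3]). Put $H_j=\log N(2^{-j})$. Let $\pi_j$ map each point measurably to a nearest centre of a minimal cover of radius $2^{-j}$, so that $\pi_0$ is constant. Since $\ell$ is bounded, $\operatorname{Var}\lambda(X)\le C\delta(\theta,\phi)^2$.

The increment $\bar L(\pi_j\theta)-\bar L(\pi_{j-1}\theta)$ is one of at most $e^{2H_j}$ centred sums of bounded independent terms, each sum having variance at most $Cn4^{-j}$. By Bernstein's maximal inequality [8, Chapter 2], their maximum has mean at most $C(2^{-j}\sqrt{nH_j}+H_j)$. The remainder satisfies $\mathbb E\exp[2\{\bar L(\theta)-\bar L(\pi_J\theta)\}]\le\exp(Cn4^{-J})$. Applying Jensen's inequality to the remainder gives, for every $J$,

$$w_n\le\frac1n+C\,4^{-J}+C\sum_{j=1}^J\Big(2^{-j}\sqrt{\frac{H_j}n}+\frac{H_j}n\Big).$$

Choose $2^{-J}\asymp n^{-1/(2+\gamma)}$. Then $w_n=O(n^{-1/2})$ in case (a), and $w_n=O(n^{-2/(2+\gamma)})$ in case (b).

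*Lower bound in (a).* Fix $\theta,\phi$ with $t=\delta(\theta,\phi)>0$. The variable $L(\theta)-L(\phi)$ has variance $O(n)$. By Chebychev's inequality it falls in some interval $[a,a+1]$ with probability at least $c/\sqrt n$. Put the prior on $\{\theta,\phi\}$, with odds $e^{-a}$ on $\theta$. On that event the posterior odds lie in $[1,e]$, so Lemma 23 with $B=\{\theta\}$ gives $d_V\ge(1-e^{-t})/3$. Hence $V_n^2\ge c'n^{-1/2}$.

*Lower bound in (b).* Let $A$ be a maximal set with points more than $\varepsilon$ apart, so that $N(\varepsilon)\le|A|<\infty$. Take $F_0\propto e^{-\mathbb EL}$ on $A$. The measure $\mu$ in the proof of Theorem 6 is then uniform. By (7), the entropy $\operatorname{Ent}(F_n)$ satisfies

$$\log|A|-\operatorname{Ent}(F_n)=\langle U\rangle-u\le ns.$$

Separating the largest atom gives $\operatorname{Ent}(F_n)\le\log2+\kappa_n\log|A|$. Therefore $(1-\mathbb E\kappa_n)\log|A|\le nw_n$.

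Take $\varepsilon=cn^{-1/(2+\gamma)}$, with $c$ so small that $\log N(\varepsilon)\ge2nw_n$. This is possible by the upper bound. Then $\mathbb E\kappa_n\ge1/2$, and Lemma 23 gives $V_n\ge(1-e^{-\varepsilon})/4$. ■

### Proof of Theorem 16

We choose the family and the prior at random. Fix $0<\eta<\min(\varepsilon/3,1/2)$, and put $\alpha=(1+\eta^2/2)^{-1}$, $J_+=[0,1/2)$ and $J_-=[1/2,1)$.

For each $j\ge1$, cut $[0,1)$ into $2j$ equal cells. Let $\sigma_j$ be $+1$ on one half of each cell and $-1$ on the other, with the order decided by a fair coin for each cell. Let $s_j$ be a fair sign, and let $\Gamma_1<\Gamma_2<\cdots$ be a unit rate Poisson process. All these choices are independent. Define

$$p(x|j)=\alpha\{1+\eta\,\sigma_j(x)1_{J_{s_j}}(x)\}^2,\qquad F_0\{j\}\propto\Gamma_j^{-2},\qquad h(j)=1\{s_j=+\}.$$

Each $p(\cdot|j)$ is a density within $3\eta$ of $1$, and gives $J_+$ the probability $\alpha\{1+\eta^2h(j)\}/2$. With $\pi_n=F_n\{j:s_j=+\}$, the two predictive probabilities of $J_+$ differ by at least $\frac12\alpha\eta^2(1-e^{-1})\pi_n(1-\pi_n)$.

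The posterior weights are proportional to $(\zeta_j/\Gamma_j)^2$, where

$$\zeta_j=\prod_{i\le n:\ X_i\in J_{s_j}}\{1+\eta\sigma_j(X_i)\}.$$

For $j>n^3$ put $\zeta_j'=\zeta_j$. For $j\le n^3$ define $\zeta'_j$ by the same product, with the $\sigma_j(X_i)$ replaced by fresh independent fair signs.

With probability at least $1-1/n$, the observations are more than $1/(2n^3)$ apart. Condition on any such data. They lie in distinct cells for every $j>n^3$. So the marks $(s_j,\zeta_j')$ are independent and identically distributed, with $\mathbb E(\zeta_j'|s_j)=1$. By the marking and mapping theorems for Poisson processes, the point process $\{(\Gamma_j/\zeta_j',s_j)\}$ has the same law as $\{(\Gamma_j,s_j)\}$. The two sums $\sum_{s_j=\pm}(\zeta_j'/\Gamma_j)^2$ thus have the joint law of the two sums $\sum_{s_j=\pm}\Gamma_j^{-2}$, which are positive and finite.

Unconditionally, for $j\le n^3$,

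$$\mathbb E\sqrt{\zeta_j}=\mathbb E\sqrt{\zeta_j'}=\beta^n,\qquad\beta=\tfrac12+\tfrac14\big(\sqrt{1+\eta}+\sqrt{1-\eta}\big)<1.$$

So $\max_{j\le n^3}(\zeta_j+\zeta_j')\to0$ in probability. Since $\sum\Gamma_j^{-2}<\infty$, replacing $\zeta'$ by $\zeta$ changes the two sums by amounts that tend to zero in probability.

It follows that, jointly over the construction and the data, $\pi_n$ converges in distribution to $\pi_0$. The mean of $\pi_n(1-\pi_n)$ therefore has a positive limit. By dominated convergence, there is a realisation of the construction for which its mean over the data does not tend to zero. ■

### Proof of Theorem 19

Let $X^{(i)}$ be the whole sequence $X$ with $X_i$ redrawn from its conditional law given $(X_j)_{j\ne i}$. It has the same law as $X$. Let $\xi_i(\theta)$ be the resulting change in $\Lambda_i(\theta)$, and put

$$a_i(\theta)=\mathbb E\{\xi_i(\theta)|X\},\qquad v_i(\theta,\phi)=\mathbb E\{\tau(\Delta\xi_i)|X\}.$$

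These are stationary ergodic sequences of integrable random elements of $C(\Theta)$ and $C(\Theta^2)$. We have $\mathbb Ea_0=0$, and $v=\mathbb Ev_0$ is continuous.

If $v(\theta,\phi)=0$, then two conditionally independent copies of $\Lambda_0(\theta)-\Lambda_0(\phi)$ agree almost surely. That variable is then a function of $(X_j)_{j\ne0}$. Non-rigidity therefore makes $v$ positive off the diagonal.

For $1\le i\le n-r$, passing from $X$ to $X^{(i)}$ changes the integrable variable $\log\int e^LdF_0$ by $\log\langle e^{\xi_i}\rangle$. This change has mean zero, so Lemma 21 gives $\mathbb E\langle v_i\rangle\le-11\,\mathbb E\langle a_i\rangle$. Averaging over $i$,

$$\mathbb E\langle v\rangle\le11\,\mathbb E\Big\|\frac1{n-r}\sum_{i=1}^{n-r}a_i\Big\|_\infty+\mathbb E\Big\|\frac1{n-r}\sum_{i=1}^{n-r}v_i-v\Big\|_\infty.$$

The right side does not involve $F_0$. It tends to zero, because averages of an integrable stationary ergodic sequence in a separable Banach space converge to their mean in $L^1$ [17].

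Finally, by compactness, for each $\varepsilon>0$ there is a constant $C_\varepsilon$ with $e^{|\Delta h|}-1\le\varepsilon+C_\varepsilon v$ on $\Theta^2$. Lemma 3 gives $\mathbb Ed_V(F_n,G_n)\le2\varepsilon+2C_\varepsilon\mathbb E\langle v\rangle$, and $\varepsilon$ is arbitrary. ■
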